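# Spectral Estimators for Quadratic Multi-Index Models: Information-Theoretic Optimality at Every Rank and Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Kovačević, Zhang and Mondelli determined the smallest sample ratio $\delta_c$ at which a spectral estimator weakly recovers the signals of a Gaussian multi-index model. Their optimality statement, like its later extensions, concerns a restricted class of algorithms. We prove that, when the link function is a quadratic form, no estimator of any kind does better: below $\delta_c$, weak recovery is information-theoretically impossible. This holds for every fixed number of indices, every signature of the form, every correlation among the signals, and every level of Gaussian noise, including zero. In particular, their threshold $\delta_c\approx0.5937$ for the link $s_1s_2$ cannot be lowered. For positive noise, we also show that spectral estimators attain the optimal overlap to first order in $\delta-\delta_c$. The main tool is a Stam-type inequality for exponentially distributed shifts of Gaussian quadratic forms.

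## 1 Introduction

In a multi-index model, a response depends on a high-dimensional feature vector through a few linear projections. One of the most studied cases is that of a quadratic link. Given features $a_i\in\mathbb R^d$ and a signal matrix $W\in\mathbb R^{d\times p}$, the responses are

$$y_i=\tfrac12\,s_i^\top Bs_i+\sigma\varepsilon_i,\qquad s_i=W^\top a_i,\qquad 1\le i\le n. \tag{1}$$

For $p=1$, this is phase retrieval. For larger $p$, it covers bilinear regression, two-layer networks with quadratic activations and output weights of either sign, and the sensing of a low-rank symmetric matrix by rank-one projections.

We take a Gaussian design, keep $p$ fixed, and let $n/d\to\delta$. Kovačević, Zhang and Mondelli [KZM25] analyzed the top eigenvectors of $\frac1n\sum_i\mathcal T(y_i)a_ia_i^\top$ for general links. By optimizing the preprocessing $\mathcal T$, they found the smallest ratio $\delta_c$ above which these eigenvectors correlate with the signals. Their first example is the quadratic link $s_1s_2$, where $\delta_c\approx0.5937$ comes from an integral of Bessel functions.

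This paper asks whether such a threshold is a limit of the method or of the data. The value $\delta_c$ is a local quantity: it marks the point where an infinitesimal correlation with the signals starts to be amplified. An estimator with unlimited computing time could reach a macroscopic correlation earlier, and for some quartic links it does so by an arbitrarily large factor [DKLM26]. Excluding this requires an inequality that holds at every level of correlation and is tight at zero.

**Main contributions.** We prove such an inequality for the whole family (1), with two consequences.

1. For every $p$, $B$ and $\sigma\ge0$, all estimators have vanishing overlap when $\delta<\delta_c$. The threshold of [KZM25] is therefore the information-theoretic one, and weak recovery has no statistical-to-computational gap in these models.
2. For $\sigma>0$, the optimal squared overlap grows linearly from $\delta_c$. We compute its slope and show that spectral estimators attain it.

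## 2 Related work

**Multi-index models.** Variational formulas for the mutual information are given in [BKM+19] for $p=1$ and, under technical assumptions, in [AMB+18] for general $p$. They express the statistical threshold through the global maximizer of a potential. Whether this threshold equals the spectral one depends on the link, and has typically been examined numerically, as in [MLKZ20] for phase retrieval. Troiani et al. [TDD+25] compute the threshold at which approximate message passing (AMP) leaves its uninformative fixed point. Defilippis et al. [DKLM26] compare statistical and AMP thresholds up to constant factors, at large noise or large width. Quadratic networks of width proportional to $d$, a different regime from ours, are treated in [XMZK25].

**Spectral estimators.** For $p=1$, the asymptotics, the optimal threshold and the optimal overlap are due to [LL20], [MM19] and [LAL19], respectively. General $p$ is treated in [KZM25] and, with matrix-valued preprocessing, in [DDM+25]. Krzakala, Mergny and Piccolo [KMP26] prove that matrix-valued preprocessing reaches the AMP threshold, and that no bounded preprocessing of fixed dimension has an earlier transition. None of these results for $p>1$ constrains general estimators.

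The closest work is by Mondelli and Montanari [MM19]. Using the second moment method, they show that the spectral threshold of phase retrieval is information-theoretically optimal as the noise vanishes. Theorem 1 extends their conclusion to all ranks, signatures and noise levels by a different argument. We know of no earlier proof even for the link $s_1s_2$.

**Techniques.** Our main inequality is modeled on Stam's inequality [Sta59]. Related functionals for Poisson, compound Poisson and gamma laws appear in [KHJ05, BJKM10, AS16]. The passage to high dimensions is a cavity argument built from known ideas: decorrelation by a weak Gaussian observation [Eld13, EM22], the conditional central limit theorem [DF84], and monotonicity of the information added by each sample [RP19].

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $I(\cdot\,;\cdot)$ for mutual information. The matrix $A$ has rows $a_i^\top$, and $\mathbf y=(y_1,\dots,y_n)$. The pair $(s,y)$ denotes a copy of $(s_1,y_1)$, so that $s\sim\mathcal N(0,I_p)$.

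**Quadratic models and weak recovery.** We study (1) under the following assumptions.

- **(A1)** The entries of $A$ and the $\varepsilon_i$ are independent standard Gaussians.
- **(A2)** $W$ is independent of them, and uniform among $d\times p$ matrices with orthonormal columns.
- **(A3)** $B=\mathrm{diag}(b_1,\dots,b_p)$ with all $b_l\ne0$, and $\sigma\ge0$.
- **(A4)** The parameters $p,B,\sigma$ are fixed and known, and $n/d\to\delta\in(0,\infty)$.

Correlated signals are included. If the signals $W\Sigma^{1/2}$ enter a quadratic form with matrix $C$, we diagonalize $2\Sigma^{1/2}C\Sigma^{1/2}$ and absorb the rotation into $W$. Directions in the kernel do not affect the data and are discarded. An impossibility result under (A2) also holds in the worst case over signals with Gram matrix $\Sigma$.

**Definition (Optimal overlap).** Let
$$\rho_{\rm opt}(\delta)=\limsup_{d\to\infty}\ \sup_{\hat w}\ \mathbb E\|W^\top\hat w\|^2,$$
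where $\hat w$ ranges over all possibly randomized unit vectors computed from $(A,\mathbf y)$.

Weak recovery in the sense of [KZM25] requires one of $p$ estimated unit vectors to have non-vanishing projection on the span of $W$. It is impossible when $\rho_{\rm opt}(\delta)=0$.

**Spectral estimators.** For bounded $\mathcal T$, let $v_1,\dots,v_p$ be the top eigenvectors of $\frac1n\sum_i\mathcal T(y_i)a_ia_i^\top$, and set
$$\rho_{\rm spec}(\delta)=\sup_{\mathcal T}\ \liminf_{d\to\infty}\ \max_{k\le p}\ \mathbb E\|W^\top v_k\|^2\ \le\ \rho_{\rm opt}(\delta).$$
The threshold of [KZM25] is given by $\delta_c^{-1}=\max_{\|u\|=1}\mathbb E(u^\top E(y)u)^2$, where $E(y)=\mathbb E[ss^\top\mid y]-I_p$. In our model, $E(y)$ is diagonal by sign symmetry, and by convexity the maximum is attained at a coordinate vector. Thus
$$\delta_c=\frac1\kappa,\qquad \kappa=\max_j\kappa_j,\qquad \kappa_j=\mathbb E E_j^2,\qquad E_j=\mathbb E[s_j^2\mid y]-1 .$$
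Since $\mathbb E[yE_j]=b_j$, the Cauchy–Schwarz inequality gives
$$\kappa\ \ge\ \frac{\max_l b_l^2}{\frac12\sum_lb_l^2+\sigma^2}. \tag{2}$$
Finally, let $\gamma_j=\mathbb EE_j^3$ and $\gamma=\min\{\gamma_j:\kappa_j=\kappa\}$. Note that $\kappa_j+\gamma_j=\mathbb E[E_j^2s_j^2]>0$.

## 4 Main results

Our first result identifies the information-theoretic threshold.

**Theorem 1.** *Assume (A1)–(A4). If $\delta<\delta_c$, then*
$$\rho_{\rm opt}(\delta)=0\qquad\text{and}\qquad I(A;\mathbf y)=o(n).$$
*If $\delta>\delta_c$, then*
$$\rho_{\rm spec}(\delta)\ \ge\ \frac{\delta-\delta_c}{\delta+\gamma\delta_c^2}\ >\ 0. \tag{3}$$

In words, below the ratio at which one eigenvector computation succeeds, every procedure fails. The impossibility statement is the new part; (3) is an application of [KZM25].

Our second result shows that the overlap cannot be improved to first order either.

**Theorem 2.** *Assume (A1)–(A4) and $\sigma>0$. Then $\rho_{\rm opt}(\delta_c)=0$, and*
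$$\lim_{\delta\downarrow\delta_c}\frac{\rho_{\rm opt}(\delta)}{\delta-\delta_c}=\lim_{\delta\downarrow\delta_c}\frac{\rho_{\rm spec}(\delta)}{\delta-\delta_c}=\frac{\kappa^2}{\kappa+\gamma}.$$

Both theorems rest on a $p$-dimensional inequality. For $q\in(0,1)$, write $s=\sqrt q\,\xi+\sqrt{1-q}\,\zeta$ with $\xi,\zeta$ independent standard Gaussian vectors, and define
$$\Gamma_j(q)=\mathbb E\big[\mathbb E[\zeta_j\mid y,\xi]^2\big],\qquad \Gamma(q)=\max_j\Gamma_j(q).$$

**Theorem 3.** *For every $p\ge1$, every $B$ and $\sigma$ as in (A3), and every $q\in(0,1)$, we have $\Gamma(q)<\kappa q$.*

In words, $\Gamma(q)$ measures what a response reveals about the unknown part of $s$ when a fraction $q$ of its variance is already known. The ratio $\Gamma(q)/q$ tends to $\kappa$ as $q\to0$ (Appendix D), so the constant is sharp.

**Examples.** The noiseless link $s_1s_2$ with orthogonal signals corresponds to $B=\mathrm{diag}(1,-1)$. By Theorem 1 and the computation in [KZM25], its information-theoretic threshold is
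$$\left[\int_{\mathbb R}\frac{\big((y-1)K_0(|y|)+|y|K_1(|y|)\big)^2}{\pi K_0(|y|)}\,dy\right]^{-1}\approx0.5937,$$
where $K_0,K_1$ are modified Bessel functions. Signals with correlation $r$ correspond to $B=\mathrm{diag}(1+r,\,r-1)$. For $B=I_p$ and $\sigma=0$, we have $E_j=\|s\|^2/p-1$, and the threshold is exactly $p/2$.

**Remark.** Theorem 1 does not extend to even polynomials of higher degree. For the fourth Hermite polynomial with large noise $\sigma$, the statistical threshold is of order $\sigma^2$, whereas $\delta_c$ is of order $\sigma^4$ [DKLM26].

## 5 Proof techniques

**Equivalent description by exponential shifts.** Let $\Delta$ be a standard exponential variable. Reweighting the law of $y$ by $s_j^2$ has the same effect as adding $b_j\Delta$ to $y$. Hence $\kappa_j$ is the $\chi^2$-divergence between the laws of $y+b_j\Delta$ and $y$. After conditioning on $\xi$ and rescaling, $y$ becomes a copy of itself plus independent noise, which consists of a Gaussian part and Poisson many jumps $b_l\Delta$. The quantity $\Gamma_j(q)$ is a weighted average of the same divergence for this noisier variable.

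**Sketch of the proof of Theorem 3.** Data processing alone gives $\Gamma_j(q)\le\kappa q/(1-q)$. To remove the denominator, we show that each jump process increases the reciprocal of the divergence at an explicit rate. Jumps whose sign is opposite to that of $b_j$ contribute less. However, an exponential test function shows that, for a given $\kappa$, a form dominated by such coefficients must contain more of them. These two effects combine into a few polynomial inequalities in the single variable $\kappa$. The proof is in Appendix A.

**Sketch of the proofs of Theorems 1 and 2.** For $\sigma>0$, integration by parts under the posterior shows that every limit of the Gram matrix of the posterior mean solves a fixed-point equation. Its top eigenvalue $q$ then satisfies $q\le\delta\Gamma(q)$, and Theorem 3 forces $q=0$ when $\delta\le\delta_c$ (Appendix B).

The noiseless case does not follow by monotonicity, because exact responses carry more information. We prove that $I(A;\mathbf y)/n$ is continuous at $\sigma=0$, uniformly in $d$ (Appendix C). Theorem 2 follows by expanding $\Gamma$ to second order (Appendix D).

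## 6 Concluding remarks

For quadratic links, the threshold of [KZM25] cannot be improved by any estimator. With positive noise, neither can the initial growth of the overlap. We have not proved Theorem 2 for $\sigma=0$, since our noiseless argument is confined to $\delta<\delta_c$. It also remains open to determine the statistical threshold for recovering the whole signal subspace, and to treat vector responses made of non-commuting quadratic forms.

## Appendix A. Proofs for the information inequality

### A.1 Auxiliary results

Throughout, $\Delta$ is a standard exponential variable independent of everything else. For a real random variable $Y$, let
$$\chi(Y)=\chi^2\big(\mathrm{Law}(Y+\Delta)\,\|\,\mathrm{Law}(Y)\big).$$
Adding an independent variable to $Y$ cannot increase $\chi$. If $\chi(Y)<\infty$, the likelihood ratio $r$ satisfies $\mathbb Er(Y)=1$ and $\mathrm{Var}\,r(Y)=\chi(Y)$. For square-integrable $\phi(Y)$, we then have
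$$\big(\mathbb E\phi(Y+\Delta)-\mathbb E\phi(Y)\big)^2\le\chi(Y)\,\mathrm{Var}\,\phi(Y). \tag{4}$$
By density, $\chi(Y)$ is the best constant in (4) over $\phi\in C_c^\infty$.

Fix $j$ and $q$, and put
$$t=\frac q{1-q},\qquad\beta_l=\frac{b_l}{b_j},\qquad\varsigma=\frac\sigma{|b_j|},\qquad Y_0=\frac12\sum_l\beta_l\zeta_l^2+\varsigma\varepsilon .$$
For fixed $\xi$, let $(L_x)_{0\le x\le1}$ be a Lévy process independent of $Y_0$. It has jumps distributed as $\beta_l\Delta$ at rate $t\xi_l^2/2$ for each $l$, and a Brownian part with variance $v=(2t+t^2)\varsigma^2$ per unit time. Set $Y_x=Y_0+L_x$. The quantity $\chi(Y_1)$ is computed for fixed $\xi$.

**Lemma A.1.** *We have $\chi(Y_0)=\kappa_j$ and $\Gamma_j(q)=t\,\mathbb E[\xi_j^2\chi(Y_1)]$.*

*Proof.* A Gaussian integral gives $\mathbb E[\zeta_j^2e^{i\tau Y_0}]=(1-i\tau)^{-1}\mathbb Ee^{i\tau Y_0}=\mathbb Ee^{i\tau(Y_0+\Delta)}$. So the likelihood ratio for $Y_0$ is $\mathbb E[\zeta_j^2\mid Y_0]$, which proves the first claim.

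Let $\mu=\sqrt t\,\xi$. Given $\xi$, and up to the sign of $\varepsilon$, the variable $(1+t)y/b_j$ equals $Y=\frac12\sum_l\beta_l(\zeta_l+\mu_l)^2+(1+t)\varsigma\varepsilon$. Its characteristic function is
$$\mathbb Ee^{i\tau Y}=\mathbb Ee^{i\tau Y_0}\,\exp\Big(-\frac{v\tau^2}2+\sum_l\frac{\mu_l^2}2\,\frac{i\tau\beta_l}{1-i\tau\beta_l}\Big),$$
which is that of $Y_1$. Gaussian integration by parts gives
$$\mathbb E[\zeta_je^{i\tau Y}]=\partial_{\mu_j}\mathbb Ee^{i\tau Y}=\mu_j\big(\mathbb Ee^{i\tau(Y+\Delta)}-\mathbb Ee^{i\tau Y}\big).$$
Hence $\mathbb E[\zeta_j\mid Y]=\mu_j(r(Y)-1)$. Squaring and averaging proves the second claim. ∎

Define
$$K(\beta)=1-3\beta+\tfrac52\beta^2,\qquad U(\beta)=\frac{\kappa\beta^2}{1+\kappa K(\beta)},\qquad u=\frac{\kappa(2+\kappa)}{2(1+\kappa)},\qquad u_*=\frac{2\kappa\varsigma^2}{1+\kappa}.$$
Note that $K>0$ and $u\ge\kappa/(1+\kappa)$.

**Lemma A.2.** *Let $\chi(Y)\le\kappa$, and let $\phi$ be smooth and bounded with bounded derivatives. Put $m=\mathbb E\phi(Y+\Delta)-\mathbb E\phi(Y)$ and $\mathcal E_\beta=\mathbb E(\phi(Y+\beta\Delta)-\phi(Y))^2$. Then, for all $\beta\in\mathbb R$,*
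$$\mathcal E_\beta\ge\frac{2U(\beta)}\kappa m^2,\qquad\mathcal E_1\ge\frac{2u}\kappa m^2,\qquad\mathbb E\phi'(Y)^2\ge\frac{m^2}{1+\kappa}.$$

*Proof.* For $\alpha\in\mathbb R$, let
$$h_0=1-2\alpha+\alpha\Delta,\qquad h_1=h_0-\beta(1-\alpha+\alpha\Delta),\qquad H=h_0+(r(Y)-1)h_1 .$$
We claim that
$$\mathbb E\big[(\phi(Y+\beta\Delta)-\phi(Y))H\big]=\beta m. \tag{5}$$
Both sides integrate $\phi$ against finite signed measures, so it suffices to take $\phi(y)=e^{\lambda y}$ with $\lambda$ imaginary. With $R=\frac{1-\alpha}{1-\beta\lambda}+\frac\alpha{(1-\beta\lambda)^2}$, direct integration gives
$$\mathbb E[h_0(e^{\beta\lambda\Delta}-1)]=\beta\lambda R,\qquad\mathbb E[h_1(e^{\beta\lambda\Delta}-1)]=\beta\big(1-(1-\lambda)R\big).$$
Also, $\mathbb E[(r(Y)-1)e^{\lambda Y}]=m=\frac\lambda{1-\lambda}\mathbb Ee^{\lambda Y}$. The terms containing $R$ cancel, and (5) follows.

By Cauchy–Schwarz, $\beta^2m^2\le\mathcal E_\beta\,\mathbb EH^2$, and
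$$\mathbb EH^2\le(1-\alpha)^2+\alpha^2+\kappa\big[(1-\alpha-\beta)^2+\alpha^2(1-\beta)^2\big].$$
For $\alpha=1/2$, the right side is $(1+\kappa K(\beta))/2$. For $\beta=1$ and $\alpha=1/(2+\kappa)$, it is $(1+\kappa)/(2+\kappa)$. This proves the first two bounds. The third follows from $m=\mathbb E\phi'(Y+\Delta)=\mathbb E[\phi'(Y)r(Y)]$. ∎

**Lemma A.3 (Stam-type inequality).** *We have*
$$\chi(Y_1)\le\frac\kappa{1+tS},\qquad S=u\xi_j^2+\sum_{l\ne j}U(\beta_l)\xi_l^2+u_* .$$

*Proof.* Take $\phi\in C_c^\infty$ and let $\phi_x(y)=\mathbb E\phi(y+L_1-L_x)$. The number $m=\mathbb E\phi_x(Y_x+\Delta)-\mathbb E\phi_x(Y_x)$ does not depend on $x$. The process $\phi_x(Y_x)$ is a martingale, and its quadratic variation gives
$$\mathrm{Var}\,\phi(Y_1)=\mathrm{Var}\,\phi_0(Y_0)+\int_0^1\Big[\sum_l\frac{t\xi_l^2}2\,\mathbb E\big(\phi_x(Y_x+\beta_l\Delta)-\phi_x(Y_x)\big)^2+v\,\mathbb E\phi_x'(Y_x)^2\Big]dx .$$
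Since $\chi(Y_x)\le\kappa_j\le\kappa$, we can apply (4) to the first term and Lemma A.2 to the others. Using $v\ge2t\varsigma^2$, we obtain $\mathrm{Var}\,\phi(Y_1)\ge m^2(1+tS)/\kappa$. ∎

Let $G(x)=\frac{1+2u+2x}{1+4x}$. This function is decreasing on $[0,\infty)$ and is at least $1$ on $[0,u]$.

**Lemma A.4.** *Suppose that numbers $0\le u_l\le\min\{u,U(\beta_l)\}$, $l\ne j$, satisfy*
$$u+\sum_{l\ne j}u_lG(u_l)+u_*\ge1. \tag{6}$$
*Then $\mathbb E[\xi_j^2/S]\le1$.*

*Proof.* Put $u_j=u$ and $S'=\sum_lu_l\xi_l^2+u_*\le S$. Define
$$m(x)=\int_0^\infty\frac{\mathbb Ee^{-\lambda S'}}{1+2x\lambda}\,d\lambda .$$
Since $\mathbb E[\xi_l^2e^{-\lambda S'}]=\mathbb Ee^{-\lambda S'}/(1+2u_l\lambda)$, we have $\mathbb E[\xi_l^2/S']=m(u_l)$. Therefore
$$1=\sum_lu_lm(u_l)+u_*m(0), \tag{7}$$
where terms with zero weight are omitted. Write $m=m(u)$. For $0\le x\le u$,
$$\begin{aligned}m(x)-m&=2(u-x)\,\mathbb E\Big[\xi_j^2\int_0^\infty\frac{\lambda e^{-\lambda S'}}{1+2x\lambda}d\lambda\Big]\\&\ge2(u-x)\,\mathbb E\Big[\xi_j^2\frac{(1/S')^{2}}{1+4x/S'}\Big]\ \ge\ \frac{2(u-x)m^2}{1+4xm}.\end{aligned}$$
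The first inequality is Jensen's for the gamma density in $\lambda$, whose mean is $2/S'$. The second is Jensen's for the convex function $z^2/(1+4xz)$, under the probability measure weighted by $\xi_j^2$.

If $m>1$, it follows that $m(x)\ge G(x)m$. Then (6) and (7) give $1\ge m$, a contradiction. ∎

The last lemma constrains the coefficients in terms of $\kappa$. Let $\omega(\beta)=\beta^2/(2-\beta)$ on $[-3/2,1]$. Extend it by the constant $9/14$ on the left and by the constant $1$ on the right.

**Lemma A.5.** *If $\kappa\ge1/7$, then*
$$\sum_{l\ne j}\omega(\beta_l)+\varsigma^2\ \ge\ \frac{5(2-\kappa^2)}{9\kappa}.$$

*Proof.* The left side is $T-1$, where $T=\sum_l\omega(\beta_l)+\varsigma^2$. Replacing $b_j$ by the coefficient of the same sign and largest modulus does not increase $T$. We may thus assume that $\beta_l\le1$ for all $l$. Let $M=\max_l|\beta_l|$.

Suppose first that $M\le3/2$. Applying (4) to $Y_0$ and $\phi(y)=e^{y/4}$ gives
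$$\log\Big(1+\frac1{9\kappa}\Big)\le\log\frac{\mathbb Ee^{Y_0/2}}{(\mathbb Ee^{Y_0/4})^2}=\frac12\sum_l\log\Big(1+\frac{\omega(\beta_l)}8\Big)+\frac{\varsigma^2}{16}\le\frac T{16}.$$
As $\log(1+x)\ge2x/(2+x)$, we get $T\ge32/(18\kappa+1)$. The claim then reduces to
$$90\kappa^3-157\kappa^2+99\kappa-10\ge0 .$$
This cubic is increasing, because its derivative has negative discriminant, and it equals $412/343$ at $\kappa=1/7$.

Suppose now that $M>3/2$. Then $\omega(\beta)\ge\frac9{14}\beta^2/M^2$ on $[-M,1]$. By (2), $\sum_l\beta_l^2+2\varsigma^2\ge2M^2/\kappa$. Hence
$$T-1\ge\frac9{14M^2}\Big(\frac{2M^2}\kappa-1\Big)\ge\frac9{7\kappa}-\frac27 .$$
The claim reduces to $35\kappa^2-18\kappa+11\ge0$, which always holds. ∎

### A.2 Proof of Theorem 3

Lemmas A.1 and A.3 give $\Gamma_j(q)\le\kappa t\,\mathbb E[\xi_j^2/(1+tS)]$. The quantity $1/(1+tS)$ is an increasing, strictly concave function of $1/S$, and $S$ is not constant. So, if $\mathbb E[\xi_j^2/S]\le1$, Jensen's inequality gives
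$$\Gamma_j(q)<\frac{\kappa t}{1+t}=\kappa q .$$
It remains to find weights $u_l$ as in Lemma A.4.

We use the formula $\kappa/U(\beta)=(1+\kappa)\beta^{-2}-3\kappa\beta^{-1}+\frac52\kappa$. It shows that $U$ increases with $|\beta|$ on the negative half-line. Being convex in $1/\beta$, it also gives
$$U(\beta)\ge\min\Big\{\frac\kappa{1+\kappa/2},\frac25\Big\}\qquad\text{for }\beta\ge1. \tag{8}$$

*Case 1: $\kappa\ge\sqrt2$.* Here $u\ge1$, and we take all $u_l=0$.

*Case 2: $\kappa\le1/7$.* We have $K(\beta)\le\frac{13}2\max\{1,\beta^2\}$. Hence $U(\beta)\ge c\min\{\beta^2,1\}$ with $c=14\kappa/27\le u$. Take $u_l=c\beta_l^2/M^2$, where $M=\max_l|\beta_l|\ge1$. By (2), the left side of (6) is at least
$$\frac c{M^2}\Big(\sum_l\beta_l^2+2\varsigma^2\Big)\ge\frac{2c}\kappa=\frac{28}{27}.$$

*Case 3: $\kappa>4/5$, and $\beta_l>1$ for some $l$.* Here $u>3/5$. By (8), we may take $u_l=2/5$ and all other weights zero.

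*Case 4: none of the above.* Then $1/7<\kappa<\sqrt2$. Put $\varrho=\frac{9\kappa}{10(1+\kappa)}\le u$. Lemma A.5 gives
$$\varrho\Big(\sum_{l\ne j}\omega(\beta_l)+\varsigma^2\Big)\ge\frac{2-\kappa^2}{2(1+\kappa)}=1-u .$$
As $u_*\ge\varrho\varsigma^2$, it suffices to find admissible weights with $u_lG(u_l)\ge\varrho\,\omega(\beta_l)$.

For $\beta_l>0$, take $u_l=\varrho\,\omega(\beta_l)$. If $\beta_l\le1$, this is at most $U(\beta_l)$, because $K(\beta_l)\le1$ and $\omega(\beta_l)\le\beta_l^2$. If $\beta_l>1$, then $\kappa\le4/5$, so $\varrho\le2/5$ and (8) applies.

For $\beta_l<0$, take $u_l=c\,\omega(\beta_l)$ with $c=28\kappa/(8+89\kappa)$. On $[-3/2,0)$, the inequality $c\,\omega\le U$ reads $c(1+\kappa K(\beta))\le\kappa(2-\beta)$. This is an equality at $\beta=-3/2$, and it holds at $\beta=0$ because $\kappa\ge2/25$. By convexity it holds in between, and $c\,\omega\le U$ extends to $\beta<-3/2$ by monotonicity of $U$.

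Moreover, since $10/71<\kappa<8$,
$$u_l\le\frac{18\kappa}{8+89\kappa}\le\min\Big\{\frac\kappa{1+\kappa},\frac15\Big\}.$$
Thus $u_l\le u$ and $G(u_l)\ge G(1/5)=\frac{7+17\kappa+5\kappa^2}{9(1+\kappa)}$. The required inequality $c\,G(1/5)\ge\varrho$ is equivalent to
$$1400\kappa^2-2449\kappa+1312\ge0,$$
which holds because $2449^2<4\cdot1400\cdot1312$. ∎

## Appendix B. Proofs for the lower bound with positive noise

### B.1 Auxiliary results

We use the stochastic localization equation [Eld13, EM22]. Let $x$ be a standard Gaussian vector and $\mathcal G$ a $\sigma$-field. Let $Z_h$ be a Brownian motion independent of both, and let $C_h$ be the covariance of $x$ given $\mathcal G$ and $hx+Z_h$. Then
$$dC_h=-C_h^2\,dh+\sum_kT_{h,k}\,d\widetilde Z_{h,k}. \tag{9}$$
Here $\widetilde Z$ is a Brownian motion, and the matrices $T_{h,k}$ are the slices of the conditional third central moment. By Jensen's inequality, all moments of $C_h$ and $T_{h,k}$ are bounded in $h$.

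**Lemma B.1.** *Let $R,R'\in\mathbb R^{d\times p}$ be conditionally i.i.d. given $\mathcal G$, and let $V$ be tight and $\mathcal G$-measurable. Suppose that $R^\top R-V\to0$ and $R^\top R'\to0$ in probability. If $a\sim\mathcal N(0,I_d)$ is independent of these, then for each $\tau\in\mathbb R^p$,*
$$\mathbb E[e^{i\tau^\top R^\top a}\mid\mathcal G,a]-e^{-\tau^\top V\tau/2}\to0\quad\text{in probability.}$$

*Proof.* We follow [DF84]. Given $\mathcal G$, the first term has mean $\mathbb E[e^{-\|R\tau\|^2/2}\mid\mathcal G]$ and second absolute moment $\mathbb E[e^{-\|(R-R')\tau\|^2/2}\mid\mathcal G]$. Up to errors vanishing in probability, these equal $e^{-\tau^\top V\tau/2}$ and its square. ∎

Let $\sigma>0$. Write $\mathsf p_y(s)\le1/\sigma$ for the density of $y$ given $s$, and $\ell=\nabla_s\log\mathsf p_y(s)$. Under the model, $\ell=\varepsilon Bs/\sigma$ has finite moments of all orders.

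For $0\preceq Q\preceq I_p$, let $w\sim\mathcal N(0,Q)$ and $s\mid w\sim\mathcal N(w,I_p-Q)$. Define
$$g=\mathbb E[\ell\mid y,w],\qquad F(Q)=\mathbb E[gg^\top].$$
We have $\mathbb E[g\mid w]=0$, and integration by parts gives $\mathbb E[s\mid y,w]=w+(I_p-Q)g$. Consequently,
$$\mathbb E\big[\mathbb E[s\mid y,w]\,g^\top\big]=(I_p-Q)F(Q),\qquad(1-q)F(qI_p)=\mathrm{diag}(\Gamma_j(q))_{j\le p}. \tag{10}$$
The off-diagonal entries in the second identity vanish by sign symmetry. Increasing $Q$ amounts to conditioning on a further Gaussian summand of $s$. Hence, by Jensen's inequality, $Q\preceq Q'$ implies $F(Q)\preceq F(Q')$.

**Proposition B.2.** *If $\sigma>0$, then $\rho_{\rm opt}(\delta)\le q^*(\delta)$, where*
$$q^*(\delta)=\sup\big(\{0\}\cup\{q\in(0,1):q\le\delta\Gamma(q)\}\big).$$

*Proof. Step 1: a perturbed model.* We first replace $W$ by $X/\sqrt d$, where $X$ has i.i.d. standard Gaussian entries. We also reveal $H=hX+\sqrt hZ$, where $Z$ is an independent copy of $X$. Let $\mathcal G_k$ be generated by $H$, the first $k$ samples, and the estimator's own randomness.

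Let $C$ be the $pd\times pd$ covariance of $X$ given $\mathcal G_n$. By (9), $\int_0^\infty\mathbb E\|C\|_F^2\,dh\le pd$. We can therefore fix $h\in(0,d^{-1/2}]$ with $\mathbb E\|C\|_F^2\le pd^{3/2}$.

Put $\bar X=\mathbb E[X\mid\mathcal G_n]$, $Q=\bar X^\top\bar X/d$ and $R=(X-\bar X)/\sqrt d$. For a $\mathcal G_n$-measurable vector $x$ and a conditionally independent copy $R'$ of $R$,
$$\mathbb E\big[\|R^\top x\|^2\mid\mathcal G_n\big]\le\frac{p\|C\|_F\|x\|^2}d,\qquad\mathbb E\|R^\top R'\|_F^2\le\frac{p\,\mathbb E\|C\|_F^2}{d^2}\to0. \tag{11}$$
In particular, $R^\top\bar X/\sqrt d\to0$. Since $X^\top X/d\to I_p$, we get $R^\top R-(I_p-Q)\to0$ in probability. Pass to any subsequence along which $Q$ converges in law. Its limit satisfies $0\preceq Q_\infty\preceq I_p$.

*Step 2: one more sample.* Define $\bar X_+$ and $Q_+$ in the same way from $\mathcal G_{n+1}$. Let $\nu$ be the law of $s_{n+1}$ given $(\mathcal G_n,a_{n+1})$, and let $\pi(y)=\nu(\mathsf p_y)$ be the conditional density of $y_{n+1}$. Bayes' formula and Cauchy–Schwarz give
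$$\|\bar X_+-\bar X\|_F^2\le\frac{\|C\|}{\sigma\,\pi(y_{n+1})}.$$
The variable $1/\pi(y_{n+1})$ is tight, because $\mathbb P(\pi(y_{n+1})\le\eta)\le2L\eta+\mathbb P(|y_{n+1}|>L)$ for all $L$. Thus $Q_+-Q\to0$ in probability.

Next, $s_{n+1}=\bar X^\top a_{n+1}/\sqrt d+R^\top a_{n+1}$, and the first summand is $\mathcal N(0,Q)$ given $\mathcal G_n$. The random measures $\nu$ are tight because $s_{n+1}$ is. By Lemma B.1, $(Q,\nu)$ converges in law to $(Q_\infty,\mathcal N(w,I_p-Q_\infty))$, where $w\mid Q_\infty\sim\mathcal N(0,Q_\infty)$.

*Step 3: the fixed-point equation.* The gradient of the log-posterior density has posterior mean zero. With bars denoting expectations given $\mathcal G_{n+1}$, this reads
$$(1+h)\bar X_+=H+d^{-1/2}\sum_{i\le n+1}a_i\bar\ell_i^{\,\top}.$$
Multiply on the left by $\bar X_+^\top/d$, and take the inner product with $\Theta(Q_+)$, where $\Theta$ is a bounded Lipschitz matrix function. We have $\mathbb E\|H\|_F^2=o(d)$, and the samples are exchangeable. Using Step 2 and the boundedness in $L^2$ of $Q$, $Q_+$ and $\bar s_{n+1}\bar\ell_{n+1}^{\,\top}$, we obtain
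$$\mathbb E\langle\Theta(Q),Q\rangle=\delta\,\mathbb E\big\langle\Theta(Q),\bar s_{n+1}\bar\ell_{n+1}^{\,\top}\big\rangle+o(1). \tag{12}$$

To pass to the limit, approximate $s$ and $\ell$ by bounded continuous functions $\phi,\psi$ of $(y,s)$. The errors are uniformly small in $L^2$, also after conditioning. The conditional expectation of $\bar\phi\bar\psi^\top$ given $(\mathcal G_n,a_{n+1})$ is
$$\int\frac{\nu(\phi\,\mathsf p_y)\,\nu(\psi\,\mathsf p_y)^\top}{\nu(\mathsf p_y)}\,dy .$$
This is a bounded, weakly continuous function of $\nu$. Indeed, along a weakly convergent sequence the integrand converges pointwise. It is also dominated by a multiple of $\nu(\mathsf p_y)$, which converges in $L^1$ by Scheffé's lemma.

We may therefore take limits in (12). Since $\Theta$ is arbitrary, (10) yields
$$Q_\infty=\delta(I_p-Q_\infty)F(Q_\infty)\qquad\text{almost surely.}$$
Let $q$ be the top eigenvalue of $Q_\infty$, with unit eigenvector $e$. Then $q=\delta(1-q)\,e^\top F(Q_\infty)e$, so $q<1$. If $q>0$, then $Q_\infty\preceq qI_p$ and (10) give $q\le\delta\Gamma(q)$. Hence $\|Q_\infty\|\le q^*(\delta)$.

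This holds for every subsequential limit. Together with (11), it shows that, for any estimators $\hat w$ and any $\epsilon>0$,
$$\mathbb P\big(\|X^\top\hat w\|^2/d>q^*(\delta)+\epsilon\big)\to0. \tag{13}$$

*Step 4: orthonormal signals.* Write $X/\sqrt d=WP$ with $P=(X^\top X/d)^{1/2}$. Then $W$ satisfies (A2) and is independent of $P$. For fixed $\eta>0$, the event $\|P-I_p\|\le\eta/\sqrt d$ has probability bounded away from zero, by the central limit theorem. So (13) holds conditionally on this event, with $W$ in place of $X/\sqrt d$.

For each such $P$, the relative entropy between the law of $(W,A,\mathbf y)$ and its law under (1) is
$$\frac n{8\sigma^2}\,\mathbb E\big(s^\top(PBP-B)s\big)^2=O(\eta^2).$$
By Pinsker's inequality, under (1) we have $\limsup\mathbb P(\|W^\top\hat w\|^2>q^*(\delta)+\epsilon)=O(\eta)$. Letting $\eta\to0$ and then $\epsilon\to0$ completes the proof. ∎

### B.2 Proof of Theorem 1 for $\sigma>0$ and $\delta<\delta_c$

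Theorem 3 gives $q^*(\delta)=0$ for all $\delta\le\delta_c$. Hence $\rho_{\rm opt}(\delta)=0$ in this range.

Let $\mathcal D_k$ denote the first $k$ samples. For any $\sigma\ge0$, the responses are marginally i.i.d., so the chain rule gives
$$I(A;\mathbf y)=\sum_{k\le n}J_k,\qquad J_k=I(y_k;a_k,\mathcal D_{k-1}). \tag{14}$$
By exchangeability, $J_k$ is nondecreasing in $k$.

The columns of a posterior draw $W'$ given $\mathcal D_n$ are estimators, so $W^\top W'\to0$. By Lemma B.1, the law $\nu$ of $s_{n+1}$ given $(\mathcal D_n,a_{n+1})$ tends to $\mathcal N(0,I_p)$ in probability.

Let $\mathcal I(\nu)$ be the mutual information between $s\sim\nu$ and its response. Then $J_{n+1}=\mathcal I(\mathcal N(0,I_p))-\mathbb E\,\mathcal I(\nu)$. Lower semicontinuity of mutual information and Fatou's lemma give $J_{n+1}\to0$. Thus $I(A;\mathbf y)\le nJ_{n+1}=o(n)$. ∎

## Appendix C. Proofs for the noiseless lower bound

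Write $\mathbf y^\sigma$ for the responses at noise level $\sigma$. In this appendix, the constants $C,c>0$ depend only on $B$ and $\delta$, and $d$ is large.

### C.1 Auxiliary results

**Lemma C.1.** *Let $p\ge2$, $\delta<p-1$ and $\sigma\in(0,1]$. Let $\pi$ be the density of $y_n^\sigma$ given $A$ and the other responses, and $\hat\pi$ its characteristic function. Then*
$$\mathbb E\int(1+|\tau|)^{1/2}|\hat\pi(\tau)|^2\,d\tau\le C .$$

*Proof. Step 1: two fixed signals.* For $W,W'$ with orthonormal columns, let $\theta$ be the second largest singular value of $(I-WW^\top)W'$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $N=W'BW'^\top-WBW^\top$, and put $b=\min_l|b_l|$. Multiplying $N$ on the left by $I-WW^\top$ shows that $\lambda_2\ge b\theta$.

We also have $\lambda_4\ge b\theta^2/2$. To see this, write $N=VJV^\top$ with $V=[W,W']$ and $J=\mathrm{diag}(-B,B)$. The eigenvalues of $V^\top V$ are $1\pm\cos\varphi_k$, where the $\varphi_k$ are the principal angles between $W$ and $W'$. So the $(p+2)$-th largest is $1-\sqrt{1-\theta^2}\ge\theta^2/2$.

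The compression of $N$ to the top $p+2$ left singular vectors of $V$ equals $\Lambda J'\Lambda$. Here $\Lambda$ is diagonal with $\Lambda^2\succeq(\theta^2/2)I$, and $J'$ is a compression of $J$ to a subspace of codimension $p-2$. Such a compression is a perturbation of rank at most $2(p-2)$, so at least four singular values of $J'$ are at least $b$. This proves the bound on $\lambda_4$.

It follows that, for $a\sim\mathcal N(0,I_d)$,
$$\big|\mathbb E_ae^{i\tau a^\top Na/2}\big|=\prod_k(1+\tau^2\lambda_k^2)^{-1/4}\le g_\theta(\tau):=\frac C{(1+|\tau|\theta)(1+|\tau|\theta^2)} .$$
Fix $\alpha\in(0,1)$ with $(1+\alpha)\delta<p-1$. Then $\int g_\theta\le C\theta^{-1-\alpha}$ and $\int(1+|\tau|)^{1/2}g_\theta\le C\theta^{-3}$.

If $W,W'$ are independent posterior draws given $n-1$ samples, then $\mathbb E|\hat\pi(\tau)|^2\le\mathbb Eg_\theta(\tau)$. It therefore suffices to prove that $\mathbb E\theta^{-3}\le C$ for such draws.

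*Step 2: the prior.* Let $\mathbb P_0$ be the law of two independent prior draws. Write $W'=X(X^\top X)^{-1/2}$ with $X$ Gaussian. The event $\|X\|\le2\sqrt d$ is independent of $(W,W')$ and has probability at least $1/2$.

Fix $\eta\le1$ and an $\eta$-net of the unit sphere in $\mathbb R^p$ of size at most $(3/\eta)^p$. On the above event, $\theta\le\eta$ implies
$$\|(I-WW^\top)X(I-ee^\top)\|\le4\eta\sqrt d$$
for some $e$ in the net, namely one close to the top right singular vector of $(I-WW^\top)X$. For fixed $e$, the displayed matrix is a standard Gaussian vector of dimension $(d-p)(p-1)$. A volume bound and a union bound give
$$\mathbb P_0(\theta\le\eta)\le C^d\eta^{(d-p)(p-1)-p}.$$
Summing over dyadic ranges of $\theta$, we obtain, for some $c>0$,
$$\mathbb E_0\big[\theta^{-(1+\alpha)n}\mathbf 1_{\theta\le\eta}\big]\le C^d\eta^{5cd}. \tag{15}$$

*Step 3: the posterior.* Let $Z$ be the density of the first $n-1$ responses given their features. By Hölder's inequality with the weight $\prod_i(1+y_i^2)$,
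$$\mathbb P(Z<z)\le z^{1/4}\,\mathbb E\!\int Z^{3/4}\le z^{1/4}(1+\mathbb Ey^2)^{3n/4}\Big(\int\prod_i(1+y_i^2)^{-3}\Big)^{1/4}\le C^dz^{1/4}.$$
Bayes' formula, applied to both posterior draws, gives
$$\mathbb P(\theta\le\eta,\ Z\ge z)\le\frac1z\,\mathbb E_0\Big[\mathbf 1_{\theta\le\eta}\Big(\mathbb E_a\!\int\mathsf p_y(W^\top a)\,\mathsf p_y(W'^\top a)\,dy\Big)^{n-1}\Big].$$
By Plancherel's identity, the inner expectation is at most $\int g_\theta$. Using (15) and choosing $z=\eta^{4cd}$, we get $\mathbb P(\theta\le\eta)\le C^d\eta^{cd}$. This is at most $\eta^{cd/2}$ for all $\eta$ below a constant. Hence $\mathbb E\theta^{-3}\le C$. ∎

**Lemma C.2.** *Let $p\ge2$ and $\delta<p-1$. For all $\eta\in(0,1]$,*
$$I(A;\mathbf y^0)\le I(A;\mathbf y^\eta)+Cn\,\eta^{1/32}.$$

*Proof.* Fix $\sigma\in(0,1]$ and let $\tilde{\mathbf y}=\mathbf y^\sigma+\eta\varepsilon'$, with fresh standard Gaussian noise $\varepsilon'$. Then
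$$I(A;\mathbf y^\sigma)\le I(A;\tilde{\mathbf y},\varepsilon')\le I(A;\mathbf y^\eta)+I(\varepsilon';A,\tilde{\mathbf y}).$$
By the chain rule and exchangeability,
$$I(\varepsilon';A,\tilde{\mathbf y})\le n\,I(\varepsilon_n';\tilde y_n\mid A,y^\sigma_1,\dots,y^\sigma_{n-1})=n\,\mathbb E\!\int(\pi\log\pi-\tilde\pi\log\tilde\pi),$$
where $\pi$ is as in Lemma C.1 and $\tilde\pi=\pi*\mathcal N(0,\eta^2)$.

Put $D=|\pi-\tilde\pi|$. Since $(1-e^{-x^2/2})^2\le|x|^{1/2}$, Lemma C.1 gives $\mathbb E\int D^2\le C\eta^{1/2}$ and $\mathbb E\int(\pi^2+\tilde\pi^2)\le C$.

The function $x\log x$ is $\frac34$-Hölder on $[0,1]$, and its derivative is at most $x$ on $[1,\infty)$. So the last integrand is at most $CD^{3/4}+D(\pi+\tilde\pi)$. The second term contributes at most $C\eta^{1/4}$. For the first, Hölder's inequality gives
$$\mathbb E\!\int D^{3/4}\le\Big(\mathbb E\!\int D^2\Big)^{\frac1{16}}\Big(\mathbb E\!\int(1+y^2)D\Big)^{\frac58}\Big(\int(1+y^2)^{-2}\Big)^{\frac5{16}}\le C\eta^{1/32}.$$
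These bounds do not depend on $\sigma$. Letting $\sigma\to0$ and using lower semicontinuity of mutual information proves the lemma. ∎

### C.2 Proof of Theorem 1 for $\sigma=0$ and $\delta<\delta_c$

Suppose first that $p\ge2$. By (2), $\delta<p/2\le p-1$. Adding noise can only decrease each $\kappa_j$, so Appendix B.2 gives $I(A;\mathbf y^\eta)=o(n)$ for every $\eta>0$. Lemma C.2 then gives $I(A;\mathbf y^0)=o(n)$.

For $p=1$ we have $\delta_c=1/2$, and we use the second moment argument of [MM19]. Let $m$ be the inner product of two independent uniform unit vectors, and let $H_k$ be the orthonormal Hermite polynomials. Bounding relative entropy by $\log(1+\chi^2)$ gives, for $\sigma>0$,
$$I(A;\mathbf y^\sigma)\le\log\mathbb E\Big(\sum_{k\ge0}m^k\,\mathbb E\big[\mathbb E[H_k(s)\mid y]^2\big]\Big)^n\le\log\mathbb E(1-m^2)^{-n}.$$
Here odd terms vanish by symmetry, and even coefficients are at most one. The density of $m$ is at most $\sqrt d\,(1-m^2)^{(d-3)/2}$, so the bound is at most $\log(2\sqrt d)$ once $2n\le d-3$. Letting $\sigma\to0$ gives $I(A;\mathbf y^0)=o(n)$ again.

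Now apply this conclusion at a ratio $\delta'\in(\delta,\delta_c)$. By (14) and the monotonicity of $J_k$, we get $J_{n+1}\to0$ when $n/d\to\delta$.

Let $\hat w$ be any estimator, and put $x=\langle a_{n+1},\hat w\rangle\sim\mathcal N(0,1)$. Then $I(y_{n+1};x)\le J_{n+1}\to0$. Pinsker's inequality and uniform integrability give $\mathbb E[e^{iy_{n+1}}(x^2-1)]\to0$. On the other hand, a Gaussian integral gives
$$\mathbb E[e^{iy_{n+1}}(x^2-1)]=\mathbb E[e^{iy}]\sum_l\frac{ib_l}{1-ib_l}\,\mathbb E(W^\top\hat w)_l^2 .$$
The factor $\mathbb Ee^{iy}$ is a nonzero constant, and the $l$-th coefficient has real part $-b_l^2/(1+b_l^2)<0$. Hence $\mathbb E\|W^\top\hat w\|^2\to0$. ∎

## Appendix D. Proofs for the overlap above the threshold

### D.1 Proof of (3)

We use the following special case of the eigenvalue and overlap theorems in [KZM25, Section 4].

*Let $z=\mathcal T(y)$ be bounded with $\operatorname{ess\,sup}z<1$, and put $f=z/(1-z)$. Suppose that $\delta\,\mathbb Ef^2<1$, and that $\delta\,\mathbb E[fE(y)]$ has largest eigenvalue $1$, with an $m$-dimensional eigenspace. Suppose also that this space remains an eigenspace of $\mathbb E[\alpha z\,ss^\top/(\alpha-z)]$ for $\alpha$ near $1$. Then, for any unit vector $e$ in that space, almost surely,*
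$$\frac1m\sum_{k\le m}\|W^\top v_k\|^2\to\frac{1-\delta\,\mathbb Ef^2}{1+\delta\,\mathbb E[f^2\,e^\top E(y)e]}. \tag{16}$$

In their notation, this is the case $\alpha_1=1$. The derivative of $R^\infty$ enters their overlap formula with a minus sign, as in the eigenvector identity of their Section 5; the plus sign in the theorem's display is a misprint.

Let $\delta>\delta_c$, and choose $j$ with $\kappa_j=\kappa$ and $\gamma_j=\gamma$. For large $L$, set
$$f=c_L\min\{E_j,L\},\qquad\mathcal T=\frac f{1+f},$$
where $c_L$ is determined by $\delta\,\mathbb E[fE_j]=1$. As $L\to\infty$, we have $c_L\to\delta_c/\delta<1$. Since $E_j\ge-1$, the function $\mathcal T$ is bounded, with supremum below one.

If $b_l=b_j$, then $E_l=E_j$. If $b_l\ne b_j$, then $E_l\ne E_j$ because $\mathbb E[yE_l]=b_l$, and hence $\mathbb E[E_jE_l]<\kappa$. For large $L$, the top eigenspace is therefore spanned by the coordinates $l$ with $b_l=b_j$, and it has the required invariance.

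Finally, $\delta\,\mathbb Ef^2\to\delta_c/\delta$ and $\delta\,\mathbb E[f^2E_j]\to\gamma\delta_c^2/\delta$ as $L\to\infty$. Substituting in (16) proves (3) and completes the proof of Theorem 1. ∎

### D.2 Proof of Theorem 2

Appendix B.2 shows that $\rho_{\rm opt}(\delta_c)=0$. By (3),
$$\liminf_{\delta\downarrow\delta_c}\frac{\rho_{\rm spec}(\delta)}{\delta-\delta_c}\ge\frac{\kappa^2}{\kappa+\gamma}.$$
Since $\rho_{\rm spec}\le\rho_{\rm opt}\le q^*$, it remains to bound $q^*$ from above.

Observing $\xi$ is equivalent to observing $s$ through a Gaussian channel with signal-to-noise ratio $t=q/(1-q)$. With $C_t=\mathrm{Cov}(s\mid y,\xi)$, we have
$$\Gamma_j(q)=1-(1+t)\,\mathbb E(C_t)_{jj}.$$
By (9) and Itô's formula, $\mathbb EC_t$ is twice continuously differentiable, with
$$\tfrac d{dt}\mathbb EC_t=-\mathbb EC_t^2,\qquad\tfrac d{dt}\mathbb EC_t^2=-2\,\mathbb EC_t^3+\sum_k\mathbb ET_{t,k}^2 .$$
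By sign symmetry, $C_0=\mathrm{diag}(1+E_l)_{l\le p}$ and $T_{0,k}=0$. Therefore
$$\mathbb E(C_t)_{jj}=1-(1+\kappa_j)t+(1+3\kappa_j+\gamma_j)t^2+o(t^2),$$
which gives
$$\Gamma_j(q)=\kappa_jq-(\kappa_j+\gamma_j)q^2+o(q^2).$$
Taking the maximum over $j$, we obtain $\Gamma(q)/q=\kappa-(\kappa+\gamma)q+o(q)$.

The function $\Gamma$ is continuous, and (10) gives $\Gamma(q)\le(1-q)\,\mathbb E\|\ell\|^2$. Together with the strict inequality in Theorem 3, this shows that $\sup_{q\ge q_0}\Gamma(q)/q<\kappa$ for every $q_0\in(0,1)$. Hence $q^*(\delta)\to0$ as $\delta\downarrow\delta_c$.

The inequality $q\le\delta\Gamma(q)$ now yields
$$q^*(\delta)\le(1+o(1))\,\frac{\kappa-1/\delta}{\kappa+\gamma}=(1+o(1))\,\frac{\kappa^2}{\kappa+\gamma}\,(\delta-\delta_c),$$
which completes the proof. ∎
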